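\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pd}{p_{\mathrm{d}}}
\newcommand{\dpd}{\dot p_{\mathrm{d}}}
\newcommand{\ddpd}{\ddot p_{\mathrm{d}}}
\newcommand{\dvd}{\dot v_{\mathrm{d}}}
\newcommand{\unn}{u_{\mathrm{nn}}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Traveling Salesman Theorem for Neuro-Adaptive Control\\ with Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic tracking with a gradient-adapted neural network is usually proved by assuming that the network represents the unknown dynamics exactly, or by adding a discontinuous term that dominates the approximation error. We show that an infinitely wide ReLU network, with all layers adapted in the tangent-kernel regime, needs neither when the planned position, velocity and acceleration stay on a curve of finite length. This covers smooth prefix--suffix plans for temporal logic tasks, and any concatenation of finitely many smooth motions. The system is time-invariant and fully actuated, with an unknown symmetric inertia matrix and unknown locally Lipschitz dynamics, under growth bounds that manipulators with revolute joints satisfy. Tracking is global and asymptotic, and the total squared error grows at most linearly with the length of the curve. The proof rests on a geometric theorem: the squared kernel norm needed to interpolate Lipschitz functions on a bounded set is comparable to one plus its traveling-salesman length. For systems with identity input matrix and position-dependent uncertainty, and a network fed with the planned position, we prove a converse. All signals stay bounded for all such systems and all itineraries in a roadmap if and only if the roadmap has finite length, while smoother networks fail even on a segment. In that setting, for a fixed and sufficiently large feedback gain, we also determine the worst-case cumulative error for every roadmap and horizon, up to constants. A network with one hidden layer of finite width obeys the upper bound on horizons that grow polynomially with the width. The constants depend on the dimension.
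\end{abstract}

\section{Introduction}

Neuro-adaptive control starts from the fact that neural networks approximate continuous functions on compact sets. Its convergence proofs use more than this fact. The gradient adaptation law gives asymptotic tracking when the unknown term is \emph{exactly} a network with weights of finite norm. Otherwise the standard analysis leaves a residual error, or removes it by switching feedback. Infinite width does not settle the matter, because the functions of finite norm must have a number of derivatives that grows with the dimension.

Verginis, Xu and Topcu \cite{VXT} set out to remove such parametric assumptions for systems that execute signal interval temporal logic (SITL) tasks. Their ReLU network is trained off-line and only has to deliver a growth bound. The remaining uncertainty is dominated by an adaptive discontinuous term, and they list the resulting chattering among the limitations of the method. It remains to ask whether the network itself can achieve convergence, by ordinary gradient training, with no assumption on what it represents.

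Two features of their setting, unused in their proof, lead to the answer. The network has ReLU activations, and the plan is a finite prefix followed by a repeated finite suffix. Such a plan runs forever but traces a set of finite length. We show that finite length is exactly the condition under which a wide ReLU network represents every Lipschitz function on a set.

\subsection{Contributions and Significance}

Our first result is geometric (Theorem~\ref{th:tsp}). For the tangent kernel of a ReLU network of any depth, and any bounded set in any dimension, the worst-case squared norm needed to interpolate Lipschitz data is comparable to one plus the length of the shortest tour of the set.

The second is a tracking guarantee (Theorem~\ref{th:track}). We replace the discontinuous term of \cite{VXT} by such a network, trained online by the gradient law without projection, leakage or dead zone. For the mechanical systems of Section~\ref{sec:problem} and plans of finite length, all signals are bounded and the error tends to zero from every initial state. The controller is told neither a period nor a library of motions. Each part of the task enters the error bound once, however often and in whatever order it is executed. Theorem~\ref{th:width} gives a finite-horizon version for a network of finite width.

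The third is a converse, for systems with identity input matrix and position-dependent uncertainty (Theorem~\ref{th:converse}). There, finite length is also necessary. At a fixed, sufficiently large gain, the worst-case squared error accumulated up to time $T$ is of order
\[
\inf_{r>0}\{rN(r)+Tr^2\},
\]
up to an additive constant, where $N(r)$ is the packing number of the roadmap. The choice of network matters too: with Gaussian kernels, or ReLU networks whose hidden layers are frozen, the guarantee fails on every roadmap with more than one point.

\subsection{Related work}

Adaptive control with approximating networks goes back at least to \cite{SS}. Its cumulative cost is studied in \cite{FSR}, and bursts under small perturbations in \cite{Ts}. Guarantees that depend on an approximation error remain standard for random features and deep networks \cite{LL,Pa}. Kernel adaptation laws appear in \cite{KL}. The closest result to Theorem~\ref{th:track} is that of Boffi, Tu and Slotine \cite[Theorem 4.5]{BTS}, who prove asymptotic tracking when the uncertainty belongs to the reproducing kernel Hilbert space (RKHS). We use the same adaptation law and the usual Lyapunov function. The difference is that a hypothesis on the unknown dynamics is replaced by one on the known plan.

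Other mechanisms also give asymptotic tracking with continuous inputs. Repetitive learning uses a known period \cite{MHKB,DZDC}, and the design of \cite{XDQC} integrates a signum term. Lipschitz interpolation of sampled data is used in \cite{Ca}. Evaluating the regressor along the plan is due to Sadegh and Horowitz \cite{SH}.

The tangent kernel was introduced in \cite{JGH}. On the sphere, its RKHS for ReLU networks is essentially that of the Laplace kernel, which is a Sobolev space \cite{CX,BB}. We prove the inclusion that we need by a ridge-function representation in the manner of \cite{Ba,OWSS}. Upper bounds that trade kernel norm against approximation error are familiar in online regression \cite{ZGGR}.

Our main tool is the analyst's traveling salesman theorem of Jones \cite{Jo} and Okikiolu \cite{Ok}, combined with a Whitney-type extension. The link between Sobolev norms and multiscale affine approximation is due to Dorronsoro \cite{Do}, and a related endpoint extension from boundaries of planar Lipschitz domains follows from \cite{JK}. We know of no earlier two-sided estimate for arbitrary sets. Our lower bound adapts the moat argument of geometric matching \cite{JP}, and the finite-width proof adapts the homogeneity argument of \cite{JT}.

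\section{Preliminaries and Problem Formulation}

\subsection{Tasks, plans and length}

Fix $R>0$ and let $B_R$ be the closed ball of radius $R$ about the origin. A \emph{plan} is a $C^2$ curve $\pd:[0,\infty)\to\R^n$ with $(\pd,\dpd,\ddpd)\in B_R$ at all times.

An SITL formula $\psi$ with bounded intervals has a horizon $T_\psi$: whether $(y,t)\models\psi$ depends only on $y$ over $[t,t+T_\psi]$. A plan satisfies the task $G_{[0,\infty)}\psi$ \emph{with margin} $\rho>0$ if, for every $t$, each continuous signal within $\rho$ of $\pd$ on $[t,t+T_\psi]$ satisfies $\psi$ at $t$.

For a finite set $Y\subset\R^d$, let $\mst(Y)$ be the length of a Euclidean minimum spanning tree. The \emph{length} of a bounded set $Z$ is
\[
\len(Z)\coloneqq\sup\{\mst(Y):Y\subset Z\text{ finite}\}.
\]
It is at most the length of any curve containing $Z$. Conversely, by walking around the trees and applying the Arzel\`a--Ascoli theorem, $Z$ lies on a curve of length at most $2\len(Z)$. For finite $Y$, $\len(Y)\le2\mst(Y)$.

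If a plan is assembled from finitely many $C^3$ pieces, each used any number of times, the range of $(\pd,\dpd,\ddpd)$ has finite length. Smooth prefix--suffix plans \cite{LD,VXT} are of this kind.

\subsection{Wide ReLU networks}

For $z\in\R^d$ put $\tilde z=(z,1)$, and let $\vartheta_0(z,z')$ be the angle between $\tilde z$ and $\tilde z'$. Starting from $\Theta^{(0)}=\tilde z^\top\tilde z'$, define $\vartheta_l\in[0,\pi]$ and $\Theta^{(l)}$ by
\begin{equation}\label{eq:ntk}
\begin{aligned}
\pi\cos\vartheta_l&=\sin\vartheta_{l-1}+(\pi-\vartheta_{l-1})\cos\vartheta_{l-1},\\
\Theta^{(l)}&=\|\tilde z\|\|\tilde z'\|\cos\vartheta_l+(1-\vartheta_{l-1}/\pi)\,\Theta^{(l-1)}.
\end{aligned}
\end{equation}
Fix $L\ge1$. The kernel $\Theta\coloneqq\Theta^{(L)}$ is the tangent kernel of a fully connected ReLU network with input $\tilde z$ and $L$ hidden layers. It describes gradient training of all layers at infinite width \cite{JGH}.

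Let $\cH$ be its RKHS and $\Theta_z\coloneqq\Theta(\cdot,z)$, so that $h(z)=\langle h,\Theta_z\rangle_\cH$. For $Z\subset\R^d$, set
\[
\|F\|_Z\coloneqq\inf\{\|h\|_\cH:h=F\text{ on }Z\},\qquad\inf\emptyset=\infty.
\]
We write $\cF$ for the set of $1$-Lipschitz functions $\R^d\to[-1,1]$.

\subsection{Problem Statement}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:plant}
\ddot x=f(\bar x)+g(x)u,\qquad\bar x=(x,\dot x)\in\R^{2n},
\end{equation}
with $f$ and $g$ unknown, and a given off-line controller $\unn(\bar x)$, which may be zero.

\begin{assumption}\label{as:g}
The matrix $g(x)$ is invertible. Its inverse $M(x)$ is symmetric, uniformly positive definite, bounded, and $C^1$ with bounded derivative.
\end{assumption}

\begin{assumption}\label{as:f}
The maps $f$ and $\unn$ are locally Lipschitz, and for some unknown $B$,
\[
\|f(\bar x)+g(x)\unn(\bar x)\|\le B(1+\|x\|+\|\dot x\|^2)\quad\text{for all }\bar x.
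\]
\end{assumption}

Both assumptions hold for a rigid manipulator with revolute joints and viscous friction when $\unn$ is any ReLU network, whatever the quality of its training.

We call the system \emph{static} if $g=I$ and $f+\unn=\Delta(x)$, where $\Delta:\R^n\to\R^n$ is $1$-Lipschitz and $\|\Delta\|\le1$. This subclass is used for the converse.

The problem is to determine the plans for which online gradient training gives asymptotic tracking with bounded signals for all these systems.

\section{Main Results}

We first characterize what the network represents. We then give the control policy, the converse and the finite-width result. The proofs are in Appendix~\ref{app}.

\subsection{Neural-network representation}

\begin{theorem}\label{th:tsp}
There are $c,C>0$, depending only on $d$, $R$ and $L$, such that every nonempty $Z\subset B_R\subset\R^d$ satisfies
\begin{equation}\label{eq:tsp}
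c\,(1+\len(Z))\le\sup_{F\in\cF}\|F\|_Z^2\le C\,(1+\len(Z)).
\end{equation}
If $\len(Z)<\infty$, each $F\in\cF$ has an interpolant $h\in\cH$ that obeys the upper bound, is bounded on $\R^d$, and is $C$-Lipschitz on $B_R$. If $\len(Z)=\infty$, then $\|F\|_Z=\infty$ for some $F\in\cF$.
\end{theorem}

No smoothness or separation is required of $Z$. A curve may cross itself or return arbitrarily close to itself without affecting the constants. A ball has infinite length when $d\ge2$, so Lipschitz uncertainties are in general outside $\cH$.

For a finite $Z$ with labels $y$ and Gram matrix $\mathsf K$, the squared norm in (\ref{eq:tsp}) is $y^\top\mathsf K^{-1}y$. This is the type of complexity measure introduced in \cite{ADHLW}. For Lipschitz labels sampled along finitely many demonstrations of finite length, it stays bounded however densely they are sampled.

\subsection{Feedback control design}

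As in \cite{VXT}, let $e=x-\pd$, $v_{\mathrm d}=\dpd-k_1e$ and $e_v=\dot x-v_{\mathrm d}=\dot e+k_1e$. The network input is $z=(\pd,\dpd,\ddpd)$, so $d=3n$. For static systems we also allow $z=\pd$, with $d=n$. With $\sigma\coloneqq1+\|\dot x\|^2$, the policy is
\begin{subequations}\label{eq:control}
\begin{align}
u&=\unn(\bar x)+\dvd-\hat\ell\,\sigma e_v-\hat h_t(z(t)),\\
\dot{\hat\ell}&=k_\ell\,\sigma\|e_v\|^2,\qquad\hat\ell(0)=k_2,\\
\partial_t\hat h_t&=\gamma\,\Theta_{z(t)}\,e_v(t),\qquad\hat h_0=0\in\cH^n,\label{eq:law}
\end{align}
\end{subequations}
where $k_1,k_2,\gamma>0$ and $k_\ell\ge0$. The network output is the explicit integral $\gamma\int_0^t\Theta(z(t),z(s))e_v(s)\,ds$. The policy is continuous and has no reciprocal terms. We measure its performance by
\[
J(T)\coloneqq\int_0^T\big(\|e\|^2+\sigma\|e_v\|^2\big)\,dt.
\]

\begin{theorem}\label{th:track}
Under Assumptions~\ref{as:g} and~\ref{as:f}, there are constants $\ell^*$ and $C$, depending only on $f,g,\unn,R,L,k_1$, with the following property. Suppose that $k_\ell>0$ or $k_2\ge\ell^*$. Put $\kappa=0$ if $k_2\ge\ell^*$, and $\kappa=1/k_\ell$ otherwise. For every plan and initial state, the closed loop (\ref{eq:plant}), (\ref{eq:control}) has a unique solution on $[0,\infty)$. For every nonempty $Z\subset B_R$ and every $T\ge0$,
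\begin{multline}\label{eq:bound}
J(T)+\|e(T)\|^2+\|e_v(T)\|^2\\
\le C\Big(\|e(0)\|^2+\|e_v(0)\|^2+\kappa+\frac{1+\len(Z)}{\gamma}+\int_0^T\dist(z(t),Z)^2\,dt\Big).
\end{multline}
If $z(t)$ stays in a set of finite length, then all closed-loop signals are bounded and $(e,e_v)\to0$. If in addition $\ddpd$ is uniformly continuous, then
\[
u-M(\pd)\big(\ddpd-f(\pd,\dpd)\big)\to0.
\]
The constants can be chosen uniformly over static systems of a given dimension.
\end{theorem}

With $k_\ell>0$ there is no condition on the gains. The last limit says that the input approaches the one that exact knowledge of the model would prescribe.

\begin{corollary}\label{cor:task}
In Theorem~\ref{th:track}, let $z(t)$ stay in a set $Z$ of finite length, and let the plan satisfy $G_{[0,\infty)}\psi$ with margin $\rho$. Then the times $t$ with $(x,t)\not\models\psi$ lie in a bounded set of measure at most $C'(1+T_\psi)J(\infty)/\rho^2$, where $C'$ depends only on $k_1$. There are no such times if $e(0)=e_v(0)=0$ and $C(\kappa+(1+\len(Z))/\gamma)\le\rho^2$.
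\end{corollary}

\subsection{Necessity of finite length}

In this subsection the system is static and $z=\pd$. A \emph{roadmap} consists of a set $X\subset B_R\subset\R^n$, a base point $x_0\in X$, a time $\tau>0$, and one \emph{move} for each ordered pair of points of $X$. A move is a $C^2$ curve in $X$ of duration $\tau$ that joins the pair, obeys the bound imposed on plans, and has zero velocity and acceleration at both ends. In particular, $X$ is connected. The moves may be arbitrarily slow.

An \emph{itinerary} is a plan that starts at $x_0$ and alternates moves with pauses of one time unit. The system starts at rest at $x_0$. Let $N(r)$ be the largest number of points of $X$ with mutual distances at least $r$.

\begin{theorem}\label{th:converse}
Fix a roadmap $X$.
\begin{enumerate}
\item[(i)] Let $k_\ell>0$. All closed-loop signals are bounded, for every static system and every itinerary, if and only if $\len(X)<\infty$. If $\len(X)=\infty$, some static system and itinerary give $J(\infty)=\infty$ and $\hat\ell(t)\to\infty$.
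\item[(ii)] Let $k_\ell=0$ and $k_2\ge\ell^*$. Let $J^*(T)$ be the supremum of $J(T)$ over static systems and itineraries. For $T\ge\tau+1$,
\begin{equation}\label{eq:sharp}
c\,(1+J^*(T))\le1+\inf_{r>0}\{rN(r)+Tr^2\}\le C\,(1+J^*(T)),
\end{equation}
where $c,C>0$ depend only on $n,R,L,\tau$ and the gains.
\item[(iii)] Let $k_\ell>0$, and replace $\Theta$ by any positive semidefinite kernel $K$ whose feature map satisfies $\|K_z-K_{z'}\|^2=o(\|z-z'\|)$ as $\|z-z'\|\to0$, uniformly on $B_R$. Then the failure described in (i) occurs whenever $X$ has more than one point.
\end{enumerate}
\end{theorem}

Part (iii) applies to every locally Lipschitz feature map. Examples are Gaussian networks, and ReLU networks of any width in which only the output layer is adapted. The hidden-layer gradients of a ReLU network are step functions, and these supply the roughness that Theorem~\ref{th:tsp} uses.

\subsection{Extension to finite width}

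Draw independent standard Gaussian vectors $w_1,\dots,w_m\in\R^{d+1}$. Replace the $j$th component of $\hat h_t$ and its update law (\ref{eq:law}) by
\begin{equation}\label{eq:finite}
\hat h_{t,j}(z)=\frac1{\sqrt m}\sum_{i=1}^m\big[(\tilde z^\top w^+_{ij})_+-(\tilde z^\top w^-_{ij})_+\big],
\qquad
\dot w^\pm_{ij}=\pm\frac{\gamma}{\sqrt m}\,\eta^\pm_{ij}\,e_{v,j}\,\tilde z,
\end{equation}
with $w_{ij}^\pm(0)=w_i$. Here $\eta^\pm_{ij}\in[0,1]$ is a subgradient of $(\cdot)_+$ at $\tilde z^\top w_{ij}^\pm$. This is backpropagation on the hidden weights, without linearization. Solutions are those of the corresponding differential inclusion.

\begin{theorem}\label{th:width}
Let Assumptions~\ref{as:g} and~\ref{as:f} hold, $k_\ell>0$ and $\delta\in(0,1)$. There is $C$, depending only on $f,g,\unn,R,\delta$, the gains and the initial state, with the following property. Let $Z\subset B_R$ have finite length, $T\ge1$ and $m\ge C(1+\len(Z))^6T^3$. With probability at least $1-\delta$, for all plans with $z(t)\in Z$, every maximal solution exists on $[0,T]$ and satisfies $J(T)\le C(1+\len(Z))$.
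\end{theorem}

\section{Examples}

\textbf{Patrolling.} In the manipulator experiment of \cite{VXT}, a six-joint arm repeatedly visits four configurations. Omit the time-varying disturbance, let $\unn$ depend on the state only, and fix a smooth rest-to-rest motion for each of the twelve ordered pairs. Theorem~\ref{th:track} gives asymptotic tracking for every infinite sequence of visits, periodic or not. One finite bound on $J(\infty)$ holds for all the sequences.

\textbf{Corridors and regions.} For static systems, let $X$ be a $D$-dimensional cube with straight moves. Then $N(r)$ is of order $r^{-D}$ for small $r$, and (\ref{eq:sharp}) gives
\[
1+J^*(T)\asymp T^{(D-1)/(D+1)}.
\]
The cost is bounded on a segment, of order $T^{1/3}$ on a square, and of order $T^{1/2}$ in a cube. The exponent does not depend on $n$.

\section{Discussion and Limitations}

Our class of systems does not contain that of \cite{VXT}. We allow quadratic growth in the velocity, but require time-invariant dynamics and a symmetric input matrix that depends only on position. Satisfaction of a task from time zero needs gains that depend on the system. For arbitrary positive gains, we obtain eventual satisfaction and a bound on the total violation time.

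The asymptotic results concern infinite width, where the integral form of (\ref{eq:law}) uses the whole history. The regularity required of the dynamics and the exponents are independent of the dimension, but our constants grow at least exponentially with it.

The converse concerns static systems and the policy (\ref{eq:control}). It shows that the cost and the adaptive gain diverge. It does not assert that the error fails to converge, and it is not a lower bound for other controllers.

\section{Conclusion and Future Work}

For wide ReLU networks, the assumption that the unknown dynamics is representable can be replaced by a condition that the planner can check, namely that the plan traces a set of finite length. For static systems this condition is sharp. Open questions include the best dependence on the dimension in (\ref{eq:tsp}) and a converse for velocity-dependent uncertainty.

\section{Reproducibility statement}

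The results are analytical and use no numerical computation. Appendix~\ref{app} contains the proofs and states the two specialized results that they take from the literature.

\begin{thebibliography}{99}\small
\bibitem{ADHLW} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{Ba} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BB} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem{BTS} N. Boffi, S. Tu, J.-J. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. arXiv:2106.03589, version of August 2022.
\bibitem{Ca} J.-P. Calliess. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. arXiv:1701.00178.
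\bibitem{CX} L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
\bibitem{DZDC} W. Dixon, E. Zergeroglu, D. Dawson, B. Costic. Repetitive learning control: a Lyapunov-based approach. \emph{IEEE Trans. Syst. Man Cybern. B} 32, 2002.
\bibitem{Do} J. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.
\bibitem{FSR} M. French, Cs. Szepesv\'ari, E. Rogers. \emph{Performance of Nonlinear Approximate Adaptive Controllers}. Wiley, 2003.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{JK} D. Jerison, C. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.} 130, 1995.
\bibitem{JT} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
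\bibitem{Jo} P. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.} 102, 1990.
\bibitem{JP} M. J\"unger, W. Pulleyblank. New primal and dual matching heuristics. \emph{Algorithmica} 13, 1995.
\bibitem{KL} A. Kurdila, Y. Lei. Adaptive control via embedding in reproducing kernel Hilbert spaces. American Control Conference, 2013.
\bibitem{LL} T. Lekang, A. Lamperski. Function approximation with randomly initialized neural networks for approximate model reference adaptive control. arXiv:2303.16251.
\bibitem{LD} L. Lindemann, D. Dimarogonas. Efficient automata-based planning and control under spatio-temporal logic specifications. American Control Conference, 2020.
\bibitem{MHKB} W. Messner, R. Horowitz, W.-W. Kao, M. Boals. A new adaptive learning rule. \emph{IEEE Trans. Automat. Control} 36, 1991.
\bibitem{Ok} K. Okikiolu. Characterization of subsets of rectifiable curves in $\R^n$. \emph{J. London Math. Soc.} 46, 1992.
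\bibitem{OWSS} G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.
\bibitem{Pa} O. Patil. Adaptive control as an information gradient flow: excitation, constraints, energy, and stochastic learning. arXiv:2610.04822.
\bibitem{SH} N. Sadegh, R. Horowitz. Stability and robustness analysis of a class of adaptive controllers for robotic manipulators. \emph{Int. J. Robot. Res.} 9, 1990.
\bibitem{SS} R. Sanner, J.-J. Slotine. Gaussian networks for direct adaptive control. \emph{IEEE Trans. Neural Netw.} 3, 1992.
\bibitem{Ts} K. Tsakalis. Bursting scenaria in adaptive algorithms: performance limitations and some remedies. \emph{Kybernetika} 33, 1997.
\bibitem{VW} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VXT} C. Verginis, Z. Xu, U. Topcu. Non-parametric neuro-adaptive control subject to task specifications. arXiv:2106.13498.
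\bibitem{XDQC} B. Xian, D. Dawson, M. de Queiroz, J. Chen. A continuous asymptotic tracking control strategy for uncertain nonlinear systems. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{ZGGR} O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz, A. Rudi. Online nonparametric regression with Sobolev kernels. Preprint, 2021.
\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection*{Notation}

The constant $C$ may change from line to line. We write $K\succeq K'$ if $K-K'$ is a positive semidefinite kernel. Throughout, $s\coloneqq(d+1)/2$, $H^s$ is the $L^2$ Sobolev space of order $s$ on $\R^d$, $\mathfrak F$ is the Fourier transform, and $w$ is a standard Gaussian vector in $\R^{d+1}$. For $a$ with $\E a(w)^2<\infty$, define the bounded function
\[
h_a(z)\coloneqq\E\big[a(w)\mathbf 1\{\tilde z^\top w>0\}\big].
\]

\subsection*{Results from the literature}

\emph{Jones--Okikiolu theorem} \cite{Jo,Ok}. Let $G\subset\R^{d+1}$ be compact and connected, with finite one-dimensional Hausdorff measure $|G|$. For a dyadic cube $Q$ of side $s_Q$, let $\beta(Q)$ be the least number such that $G\cap3Q$ lies within $\beta(Q)s_Q$ of some line. Then
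\begin{equation}\label{eq:jones}
\sum_Q\beta(Q)^2s_Q\le C_d\,|G|.
\end{equation}

\emph{Maximal inequality for VC classes} \cite[Theorems 2.6.4 and 2.14.1]{VW}. Let $w_1,\dots,w_m$ be independent copies of $w$. With $A$ ranging over half-spaces and slabs,
\begin{equation}\label{eq:vc}
\E\sup_A\Big|\frac1m\sum_ia(w_i)\mathbf 1_A(w_i)-\E[a(w)\mathbf 1_A(w)]\Big|\le C_d\sqrt{\E a^2/m}.
\end{equation}

\subsection*{Representation on sets of finite length}

\begin{lemma}\label{lem:kernel}
(a) $\Theta$ is locally Lipschitz. In particular, $\|\Theta_z-\Theta_{z'}\|_\cH^2\le C\|z-z'\|$ on $B_R$.

(b) $h_a\in\cH$ and $\|h_a\|_\cH^2\le2^{L-2}\,\E a^2$.

(c) Each $h\in H^s$ agrees on $B_R$ with some $h_a$ for which $\E a^2\le C\|h\|^2_{H^s}$.
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be standard Gaussians with correlation $\cos\vartheta_{l-1}$. Then
\[
\cos\vartheta_l=2\E[\xi_+\xi'_+],\qquad1-\vartheta_{l-1}/\pi=\tfrac12+\tfrac12\E[\sgn\xi\,\sgn\xi'].
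\]
By induction, $\cos\vartheta_l$ is a positive semidefinite kernel with unit diagonal, and $1-\vartheta_l/\pi\succeq\frac12$.

(a) Each $\vartheta_l$ is an angle between unit vectors of a Hilbert space, so it obeys the triangle inequality. Since $\sin\vartheta\ge\vartheta\cos\vartheta$ on $[0,\pi]$, we have $\vartheta_l\le\vartheta_{l-1}\le\vartheta_0\le\|z-z'\|$. Hence $\vartheta_l$ is Lipschitz in each argument, and (\ref{eq:ntk}) gives the claim.

(b) Let $K_0(z,z')=\mathbb P(\tilde z^\top w>0,\ \tilde z'^\top w>0)=\frac12(1-\vartheta_0/\pi)$. Products of positive semidefinite kernels are positive semidefinite, and $\Theta^{(0)}\succeq1$. Thus $\Theta^{(1)}\succeq2K_0$ and $\Theta^{(l)}\succeq\frac12\Theta^{(l-1)}$, which gives $\Theta\succeq2^{2-L}K_0$. The function $h_a$ has squared norm at most $\E a^2$ in the RKHS of $K_0$. The inclusion theorem for reproducing kernels proves (b).

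(c) Since $s>d/2$, convergence in $H^s$ is uniform, so it suffices to treat Schwartz functions by a bounded linear construction. Fourier inversion in polar coordinates gives
\[
h(z)=\int_{S^{d-1}}q_\theta(\theta^\top z)\,d\theta,\qquad
q_\theta(b)=\frac{1}{2(2\pi)^d}\int_\R|\lambda|^{d-1}\,\mathfrak Fh(\lambda\theta)\,e^{i\lambda b}\,d\lambda.
\]
By Plancherel's theorem, $\iint|q_\theta'(b)|^2\,db\,d\theta=C\int\|\xi\|^{d+1}|\mathfrak Fh|^2\,d\xi$. On $B_R$ we therefore have
\[
h(z)=c_h+\int_{S^{d-1}}\int_{-R}^Rq_\theta'(b)\,\mathbf 1\{\theta^\top z>b\}\,db\,d\theta,
\]
and evaluation at $z=0$ shows that $|c_h|\le C\|h\|_{H^s}$. The constant $c_h$ is represented by the half-spaces with $-R-1\le b<-R$, which all contain $B_R$.

Write $w=(w',w_0)$ with $w'\in\R^d$. The pair $(\theta,b)=(w',-w_0)/\|w'\|$ has density proportional to $(1+b^2)^{-(d+1)/2}$, which is bounded below for $|b|\le R+1$. Dividing the coefficients by this density gives $a$.
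\end{proof}

The next lemma is the main step. Approximation by constants at each scale would cost the whole length once per scale, and the sum would diverge. With affine approximation, a scale contributes only to the extent that the graph of $F$ bends there.

\begin{lemma}\label{lem:ext}
Let $Y\subset B_R$ be finite and nonempty, and let $F\in\cF$. There is a $C$-Lipschitz function $h$ with $h=F$ on $Y$ and $\|h\|_{H^s}^2\le C(1+\mst(Y))$, where $C$ depends only on $d$ and $R$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a minimum spanning tree of $Y$ with a segment of length $4$ attached. Write $x^\uparrow=(x,F(x))$ and $G=\{x^\uparrow:x\in\Gamma\}$. Then $G$ is compact and connected, and $|G|\le\sqrt2(4+\mst(Y))$.

\emph{Step 1: flatness.} For $j\ge0$, let $r_j=4^{-j}$ and let $X_j$ be a maximal $r_j$-separated subset of $\Gamma$. For $x\in X_j$, let $\beta_{j,x}\le8$ be the least number such that the points of $G$ within $8r_j$ of $x^\uparrow$ lie within $\beta_{j,x}r_j$ of a line.

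If $Q$ is the dyadic cube of side $8r_j$ containing $x^\uparrow$, then $\beta_{j,x}\le8\beta(Q)$. By separation, each cube arises from at most $C$ pairs $(j,x)$. Thus (\ref{eq:jones}) gives
\begin{equation}\label{eq:bj}
\sum_{j\ge0}b_j\le C(1+\mst(Y)),\qquad b_j\coloneqq r_j\sum_{x\in X_j}\beta_{j,x}^2.
\end{equation}

\emph{Step 2: affine approximation.} As $\Gamma$ is connected and has diameter at least $4$, each $x\in X_j$ has a partner $x'\in\Gamma$ with $\|x'-x\|=r_j$. Define
\[
A_{j,x}(z)=F(x)+r_j^{-2}\big(F(x')-F(x)\big)(x'-x)^\top(z-x).
\]
This function is $1$-Lipschitz, and its graph contains the line through $x^\uparrow$ and $x'^\uparrow$. We claim that if $y\in X_{j+1}$ and $\|y-x\|\le15r_j/4$, then on $B(x,3r_j)$,
\begin{equation}\label{eq:affine}
\|\nabla A_{j+1,y}-\nabla A_{j,x}\|\le C\beta_{j,x},\qquad|A_{j+1,y}-A_{j,x}|\le C\beta_{j,x}r_j.
\end{equation}

Let $y'$ be the partner of $y$ at level $j+1$. The points $x^\uparrow,x'^\uparrow,y^\uparrow,y'^\uparrow$ are within $6r_j$ of $x^\uparrow$, hence within $\beta_{j,x}r_j$ of one line. Both chords $x^\uparrow x'^\uparrow$ and $y^\uparrow y'^\uparrow$ have length at least $r_j/4$. Their unit directions therefore agree with that of the line, up to sign and an error $C\beta_{j,x}$.

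A chord of $G$ with unit direction $(\nu,\nu_0)\in\R^d\times\R$ has $\|\nu\|^2\ge\frac12$. The associated affine function has gradient $\nu_0\nu/\|\nu\|^2$, an even Lipschitz function of such directions. This proves the first inequality. Also, $y^\uparrow$ is within $C\beta_{j,x}r_j$ of the line through $x^\uparrow$ and $x'^\uparrow$, so $|F(y)-A_{j,x}(y)|\le C\beta_{j,x}r_j$. Since $A_{j+1,y}(y)=F(y)$, the second inequality follows.

\emph{Step 3: the extension.} Let $\Omega_j=\{z:\dist(z,\Gamma)<r_j\}$, which is covered by the balls $B(x,2r_j)$, $x\in X_j$. Take smooth functions $\chi_{j,x}$, supported in $B(x,3r_j)$, with $\sum_x\chi_{j,x}=1$ on $\Omega_j$ and $|\partial^\alpha\chi_{j,x}|\le C_\alpha r_j^{-|\alpha|}$. For each $j$ their supports have bounded overlap. Put $P_j=\sum_x\chi_{j,x}A_{j,x}$ and
\[
D_j=\sum_{x\in X_j}\sum_{y\in X_{j+1}}\chi_{j,x}\,\chi_{j+1,y}\,(A_{j+1,y}-A_{j,x}),\qquad h=P_0+\sum_{j\ge0}D_j.
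\]
Only pairs covered by (\ref{eq:affine}) contribute to $D_j$. Hence
\begin{equation}\label{eq:Dj}
|\partial^\alpha D_j|\le C_\alpha\,r_j^{1-|\alpha|}\sum_{x\in X_j}\beta_{j,x}\mathbf 1_{B(x,3r_j)},
\end{equation}
and the series converges uniformly. On $\Omega_{j+1}$ both partitions sum to one, so $D_j=P_{j+1}-P_j$ there. On $\Gamma$ we have $|P_j-F|\le6r_j$. Thus $h=F$ on $\Gamma$.

\emph{Step 4: the Lipschitz bound.} On $\Omega_j$, the affine functions active at a point differ by at most $Cr_j$, and $\sum_x\nabla\chi_{j,x}=0$. Hence $\|\nabla P_j\|\le C$ there. Moreover, $D_j$ is supported within $\frac34r_j$ of $\Gamma$.

Consider the smooth partial sum $P_0+\sum_{j<k}D_j$. It equals $P_k$ on $\Omega_k$. It equals $P_j+D_j$ near points of $\Omega_j\setminus\Omega_{j+1}$ for $j<k$, and $P_0$ near points outside $\Omega_0$. By (\ref{eq:Dj}), its gradient is bounded by $C$ independently of $k$. So $h$ is $C$-Lipschitz.

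\emph{Step 5: the Sobolev bound.} Fix an integer $k>s$. By (\ref{eq:Dj}), bounded overlap and $2s=d+1$,
\[
r_j^{-2s}\int\big(1+(r_j\|\xi\|)^{2k}\big)|\mathfrak FD_j|^2\,d\xi\le C\,r_j^{d+2-2s}\sum_{x\in X_j}\beta_{j,x}^2=Cb_j.
\]
The weights $\omega_j(\xi)=(r_j\|\xi\|)^{2s}/(1+(r_j\|\xi\|)^{2k})$ satisfy $\sum_j\omega_j\le C$. By the Cauchy--Schwarz inequality,
\[
\int\|\xi\|^{2s}\Big|\sum_j\mathfrak FD_j\Big|^2d\xi\le C\sum_j\int\frac{\|\xi\|^{2s}}{\omega_j(\xi)}|\mathfrak FD_j|^2\,d\xi\le C\sum_jb_j.
\]
Finally, $\|P_0\|_{H^s}\le C$, and $h$ is bounded by $C$ and supported in $B_{R+7}$. The lemma follows from (\ref{eq:bj}).
\end{proof}

\begin{lemma}\label{lem:tree}
Let $K$ be any positive semidefinite kernel, and let $\mathcal T$ be the edge set of a minimum spanning tree of a finite set $Y\subset B_R$. Suppose that every $F\in\cF$ is within $\varepsilon$, on $Y$, of a function of norm at most $A$ in the RKHS of $K$. Then
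\[
\mst(Y)\le2(1+R)\Big[A\Big(\sum_{\{y,y'\}\in\mathcal T}\|K_y-K_{y'}\|^2\Big)^{1/2}+2\varepsilon|\mathcal T|\Big].
\]
\end{lemma}

\begin{proof}
Let $\mu=\sum_{\{y,y'\}\in\mathcal T}\pm(\delta_y-\delta_{y'})$ with independent fair signs. For $r>0$, join the points of $Y$ at distance at most $r$, and call the connected components $r$-clusters. Let $S_r(y)$ be the $r$-cluster of $y$, and set
\[
F_\mu(y)=\int_0^\infty\sgn\mu(S_r(y))\,dr,\qquad\sgn0=0.
\]
Since $\mu(Y)=0$, we have $|F_\mu|\le2R$. Since $S_r(y)=S_r(y')$ for $r\ge\|y-y'\|$, the function $F_\mu$ is $2$-Lipschitz. Thus $F_\mu/(2+2R)$ extends to an element of $\cF$, and the hypothesis gives
\begin{equation}\label{eq:dual}
\int_0^\infty\sum_{r\text{-clusters }S}|\mu(S)|\,dr=\int F_\mu\,d\mu\le2(1+R)\Big[A\Big\|\int K_y\,d\mu(y)\Big\|+2\varepsilon|\mathcal T|\Big].
\end{equation}
For a cluster $S\ne Y$, the number $\mu(S)$ is a sum of at least one independent sign, so $\E|\mu(S)|\ge1$. By Kruskal's algorithm, the number of $r$-clusters is one plus the number of edges of $\mathcal T$ longer than $r$. The left side of (\ref{eq:dual}) therefore has expectation at least $\mst(Y)$. On the right, $\E\|\int K_y\,d\mu\|^2=\sum_{\mathcal T}\|K_y-K_{y'}\|^2$. Taking expectations proves the lemma.
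\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tsp}]
Let $\len(Z)<\infty$ and $F\in\cF$. Take increasing finite sets $Y_k\subset Z$ whose union is dense in $Z$. By Lemmas~\ref{lem:ext} and~\ref{lem:kernel}(c), there are $a_k$ with $\E a_k^2\le C(1+\len(Z))$ such that $h_{a_k}$ equals $F$ on $Y_k$ and is $C$-Lipschitz on $B_R$. Along a subsequence, $a_k$ converges weakly to some $a$, and then $h_{a_k}\to h_a$ pointwise. Hence $h_a$ is $C$-Lipschitz on $B_R$, and
\begin{equation}\label{eq:rep}
h_a=F\text{ on }Z,\qquad\E a^2\le C(1+\len(Z)).
\end{equation}
Lemma~\ref{lem:kernel}(b) gives the upper bound.

For the lower bound, let $Z$ be arbitrary and $A>\sup_\cF\|F\|_Z$; if the supremum is infinite there is nothing to prove. Lemma~\ref{lem:tree} with $\varepsilon=0$ and Lemma~\ref{lem:kernel}(a) give $\mst(Y)\le CA\sqrt{\mst(Y)}$ for each finite $Y\subset Z$. So $\len(Z)\le CA^2$. The choice $F\equiv1$ gives $1\le CA^2$.

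Finally, suppose that $\|F\|_Z<\infty$ for all $F\in\cF$. Restriction then maps the Banach space of bounded Lipschitz functions into the Hilbert space $\cH|_Z$. Convergence in either space implies pointwise convergence on $Z$, so the graph of this map is closed and the map is bounded. By the lower bound, $\len(Z)<\infty$.
\end{proof}

\subsection*{Closed-loop analysis}

\begin{proof}[Proof of Theorem~\ref{th:track}]
Let $\Delta=Mf+\unn$, $F(p,v,a)=\Delta(p,v)+(I-M(p))a$, and $\zeta=(x,\dot x,\dvd)$. For a static system $F=\Delta(p)$, which is a function of $z$ for either choice of input. The closed loop reads
\begin{equation}\label{eq:loop}
\dot e=-k_1e+e_v,\qquad M(x)\dot e_v=F(\zeta)-\hat\ell\sigma e_v-\hat h_t(z).
\end{equation}
Note that $\zeta-(\pd,\dpd,\ddpd)=(e,\dot e,-k_1\dot e)$. Using local Lipschitz continuity when $\|e\|+\|\dot e\|\le1$, and the growth bound otherwise, we obtain
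\[
\|F(\zeta)-F(z)\|\le C\sqrt\sigma\,(\|e\|+\|e_v\|).
\]
Assumption~\ref{as:g} gives $\|\dot M\|\le C\sqrt\sigma$.

For any $h\in\cH^n$, consider
\begin{equation}\label{eq:V}
V=\tfrac12\|e\|^2+\tfrac12e_v^\top Me_v+\frac1{2\gamma}\|\hat h_t-h\|_{\cH^n}^2+\frac1{2k_\ell}(\ell^*-\hat\ell)_+^2,
\end{equation}
where the last term is omitted if $k_2\ge\ell^*$. The derivative of the third term is $e_v^\top(\hat h_t-h)(z)$, and that of the fourth is $-(\ell^*-\hat\ell)_+\sigma\|e_v\|^2$. Therefore
\[
\dot V\le-k_1\|e\|^2-\ell^*\sigma\|e_v\|^2+C\sqrt\sigma\|e_v\|(\|e\|+\|e_v\|)+\|e_v\|\,\|(F-h)(z)\|.
\]
By Young's inequality, we can fix $\ell^*$, independently of $h$, so that
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac{k_1}2\big(\|e\|^2+\sigma\|e_v\|^2\big)+\|(F-h)(z)\|^2.
\end{equation}

The closed loop is a differential equation in a Hilbert space, continuous in time and Lipschitz on bounded sets of states. With $h=0$, (\ref{eq:Vdot}) bounds $V$, $J$ and $\hat\ell\le k_2+k_\ell J$ on finite intervals. So the solution is unique and global. This argument applies to any continuous kernel.

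For (\ref{eq:bound}) we may assume $\len(Z)<\infty$. The components of $F$ are bounded and Lipschitz on $B_R$, so they agree there with multiples of elements of $\cF$. Theorem~\ref{th:tsp} gives $h$ with
\[
\|h\|_{\cH^n}^2\le C(1+\len(Z)),\qquad\|(F-h)(z)\|\le C\dist(z,Z)\quad\text{on }B_R.
\]
Integrating (\ref{eq:Vdot}) proves (\ref{eq:bound}). All constants used are uniform over static systems.

Now let $z(t)\in Z$ for all $t$. Then $V$ and $J$ are bounded, and so are $e$, $e_v$, $\hat h_t$, $\hat\ell$, $u$ and $\dot e_v$. The errors are square integrable with bounded derivatives, so they tend to zero. If $\ddpd$ is uniformly continuous, so is $\dot e_v$, by (\ref{eq:loop}). Barbalat's lemma gives $\dot e_v\to0$, hence $\ddot x-\ddpd\to0$. Since $u=M(x)(\ddot x-f(\bar x))$, the limit for the input follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:task}]
The formula can fail at $t$ only if $E(t)\coloneqq\sup_{[t,t+T_\psi]}\|e\|^2>\rho^2$. These times form a bounded set because $e\to0$. The one-dimensional Sobolev inequality gives $E(t)\le2\int_t^{t+T_\psi+1}(\|e\|^2+\|\dot e\|^2)$. Hence $\int_0^\infty E\,dt\le C'(1+T_\psi)J(\infty)$, and Markov's inequality bounds the measure. The last claim follows from (\ref{eq:bound}).
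\end{proof}

The converse rests on the next lemma, which recovers a good approximant of small norm from a run of low cost.

\begin{lemma}\label{lem:inverse}
Fix a roadmap, a static system and any continuous positive semidefinite kernel in (\ref{eq:law}), with RKHS $\cH$. There is an itinerary with the following property. If $T\ge\tau+1$ and $\hat\ell(T)\le\bar\ell$, then some $h\in\cH^n$ satisfies
\[
\|h\|_{\cH^n}^2+T\sup_X\|\Delta-h\|^2\le C\,J(T).
\]
Here $C$ depends only on the kernel, $R$, $\tau$, $k_1$, $\gamma$ and $\bar\ell$.
\end{lemma}

\begin{proof}
Let $t_j=j(\tau+1)$, let $J_j=J(t_{j+1})-J(t_j)$, and let $\varepsilon_j=\sup_X\|\Delta-\hat h_{t_j}\|$. Define the itinerary recursively: at time $t_j$, move to a point $y_j\in X$ with $\|(\Delta-\hat h_{t_j})(y_j)\|\ge\varepsilon_j/2$.

Let $q=\lfloor T/(\tau+1)\rfloor\ge T/(2\tau+2)$. If $J(T)\ge q$, take $h=0$. Otherwise choose $j<q$ with $J_j\le J(T)/q<1$. By (\ref{eq:law}),
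\begin{equation}\label{eq:slot}
\|\hat h_t-\hat h_{t_j}\|_{\cH^n}\le C\sqrt{J_j}\qquad\text{for }t\in[t_j,t_{j+1}].
\end{equation}
During the pause at $y_j$ we have $x=y_j+e$ and $\dot x=\dot e$. So (\ref{eq:loop}) and (\ref{eq:slot}) give
\[
\|\dot e_v-(\Delta-\hat h_{t_j})(y_j)\|\le\|e\|+\bar\ell\sigma\|e_v\|+C\sqrt{J_j}.
\]
Over the pause, $\int\sigma\le1+CJ_j\le C$, and hence $\int\sigma\|e_v\|\le C\sqrt{J_j}$. Multiply the vector on the left by a fixed smooth bump of integral one supported in the pause, integrate, and integrate the term $\dot e_v$ by parts. This yields $\varepsilon_j\le C\sqrt{J_j}$.

Choose $t^*\in[t_j,t_{j+1}]$ with $\|e_v(t^*)\|^2\le J_j$, and put $h=\hat h_{t^*}$. By (\ref{eq:slot}),
\[
\varepsilon\coloneqq\sup_X\|\Delta-h\|\le C\sqrt{J_j}\le C\sqrt{J(T)/T}.
\]
To bound the norm of $h$, use it as the comparison function over the whole past. The function $U=\frac12\|e_v\|^2+\frac1{2\gamma}\|\hat h_t-h\|_{\cH^n}^2$ satisfies
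\[
\dot U=-\hat\ell\sigma\|e_v\|^2+e_v^\top\big(\Delta(x)-h(\pd)\big),
\]
with $U(0)=\|h\|_{\cH^n}^2/(2\gamma)$ and $U(t^*)\le J_j/2$. Since $\pd(t)\in X$,
\[
U(0)\le\tfrac12J_j+\bar\ell J(T)+\int_0^T\|e_v\|(\|e\|+\varepsilon)\,dt\le CJ(T)+\varepsilon\sqrt{TJ(T)}\le CJ(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
We use one consequence of connectedness. If every point of $X$ is within $r$ of a finite set $Y\subset X$, then the graph joining points of $Y$ at distance at most $2r$ is connected. So the edges of a minimum spanning tree of $Y$ have length at most $2r$.

(i) Sufficiency is Theorem~\ref{th:track}. If $\len(X)=\infty$, Theorem~\ref{th:tsp} gives $F\in\cF$ with $\|F\|_X=\infty$. Take $\Delta=(F,0,\dots,0)$ and the itinerary of Lemma~\ref{lem:inverse}. Suppose that $J(\infty)<\infty$. Then $\hat\ell$ is bounded. As $T\to\infty$, the lemma gives a bounded sequence in $\cH$ that converges to $F$ on $X$. A weak limit interpolates $F$, which is a contradiction.

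Thus $J(\infty)=\infty$. From $\dot e=-k_1e+e_v$ and $e(0)=0$ we get $\int_0^T\|e\|^2\le k_1^{-2}\int_0^T\|e_v\|^2$. Hence $\int_0^\infty\sigma\|e_v\|^2=\infty$ and $\hat\ell\to\infty$.

(ii) For $r>0$, let $Y_r\subset X$ be $r$-separated with $N(r)$ points. Every point of $X$ is within $r$ of $Y_r$, so $\len(Y_r)\le4rN(r)$. The first inequality in (\ref{eq:sharp}) is (\ref{eq:bound}) with $Z=Y_r$.

For the second, put $J_1^*=1+J^*(T)$. By Lemma~\ref{lem:inverse}, the hypothesis of Lemma~\ref{lem:tree} holds on every finite subset of $X$, with $A=C\sqrt{J_1^*}$ and $\varepsilon=C\sqrt{J_1^*/T}$. Take $r=8(1+R)\varepsilon$. A minimum spanning tree of $Y_r$ has at most $\mst(Y_r)/r$ edges. Lemmas~\ref{lem:tree} and~\ref{lem:kernel}(a) therefore give
\[
\mst(Y_r)\le CA\sqrt{\mst(Y_r)}+\tfrac12\mst(Y_r).
\]
Hence $r(N(r)-1)\le\mst(Y_r)\le CJ_1^*$. Also $Tr^2\le CJ_1^*$ and $r\le1+Tr^2$. So $rN(r)+Tr^2\le CJ_1^*$.

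(iii) Fix distinct $y_1,y_2\in X$, and compute $\|\cdot\|_X$ in the RKHS of $K$. Suppose that $\sup_\cF\|F\|_X<A<\infty$. Apply Lemma~\ref{lem:tree}, with $\varepsilon=0$, to a finite $Y\subset X$ that contains $y_1,y_2$ and is within $r$ of every point of $X$. As $r\to0$, the hypothesis on $K$ gives
\[
\mst(Y)\le CA\sqrt{o(1)\mst(Y)},
\]
contradicting $\mst(Y)\ge\|y_1-y_2\|$. The closed graph argument in the proof of Theorem~\ref{th:tsp} now gives $F\in\cF$ with $\|F\|_X=\infty$, and the proof of (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
Let $\Lambda=1+\len(Z)$, and let $F$ be as in (\ref{eq:loop}). By (\ref{eq:rep}), $F_j=h_{a_j}$ on $Z$ with $\E a_j^2\le C\Lambda$. By (\ref{eq:vc}) and Markov's inequality, with probability at least $1-\delta$ the following hold for all $j$ and $z$:
\begin{equation}\label{eq:event}
\begin{gathered}
\frac1m\sum_ia_j(w_i)^2\le C\Lambda,\qquad
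\#\{i:|\tilde z^\top w_i|\le m^{-1/3}\|\tilde z\|\}\le Cm^{2/3},\\
\Big|\frac1m\sum_ia_j(w_i)\mathbf 1\{\tilde z^\top w_i>0\}-h_{a_j}(z)\Big|\le C\sqrt{\Lambda/m}.
\end{gathered}
\end{equation}
Work on this event. The differential inclusion is upper semicontinuous with compact convex values, so solutions exist and continue while they are bounded.

Let $\bar w_{ij}^\pm$ be $w_i$ with $\pm a_j(w_i)/(2\sqrt m)$ added to its last coordinate. Replace the third term of (\ref{eq:V}) by $\frac1{2\gamma}\sum_{i,j,\pm}\|w_{ij}^\pm-\bar w_{ij}^\pm\|^2$. Then $V(0)\le C\Lambda$. Since $(\tilde z^\top w_{ij}^\pm)_+=\eta_{ij}^\pm\,\tilde z^\top w_{ij}^\pm$, the derivative of the new term is $e_v^\top(\hat h_t(z)-\bar h(t))$ almost everywhere, where
\[
\bar h_j=\frac1{\sqrt m}\sum_i(\eta^+_{ij}-\eta^-_{ij})\,\tilde z^\top w_i+\frac1m\sum_i\frac{\eta^+_{ij}+\eta^-_{ij}}2\,a_j(w_i).
\]
Thus (\ref{eq:Vdot}) holds almost everywhere with $\bar h(t)$ in place of $h(z)$.

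Consider a time at which $V\le V(0)+1$, and fix $j$. The displacements $\varrho_i=\max_\pm\|w_{ij}^\pm-w_i\|$ satisfy $\sum_i\varrho_i^2\le C\Lambda$. Let $S=\{i:|\tilde z^\top w_i|\le\varrho_i\|\tilde z\|\}$. At most $C\Lambda m^{2/3}$ indices have $\varrho_i>m^{-1/3}$, so (\ref{eq:event}) gives $|S|\le C\Lambda m^{2/3}$. For $i\notin S$, both $\eta_{ij}^\pm$ equal $\mathbf 1\{\tilde z^\top w_i>0\}$. By (\ref{eq:event}) and the Cauchy--Schwarz inequality,
\[
|\bar h_j-F_j(z)|\le\frac{\|\tilde z\|}{\sqrt m}\sum_{i\in S}\varrho_i+\frac1m\sum_{i\in S}|a_j(w_i)|+C\sqrt{\Lambda/m}\le C\Lambda m^{-1/6}.
\]
If $m\ge C\Lambda^6T^3$ with $C$ large enough, the last term of (\ref{eq:Vdot}) is at most $1/(2T)$ at all such times. So $V$ never reaches $V(0)+1$ on $[0,T]$, and $\frac{k_1}2J\le V(0)+\frac12$ there. All states, including $\hat\ell$, stay bounded. The solution therefore exists on $[0,T]$, and $J(T)\le C\Lambda$.
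\end{proof}

\end{document}
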